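# Quadratic convergence after polynomially many Newton iterations for randomly perturbed nonlinear minimization subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coleman and Li proved that their Newton method for bound-constrained minimization converges quadratically if it has a nondegenerate limit point satisfying second-order sufficiency. We show how to reach the region of quadratic convergence of such a point in polynomially many iterations when the linear term of the objective carries a small Gaussian perturbation. The objective may be nonconvex. It must have a Lipschitz Hessian and, if the box is unbounded, satisfy a growth condition. With high probability, a randomized Newton method comes within $\epsilon$ of a strict local minimizer in $N+O(\log\log(1/\epsilon))$ evaluations, where $N$ is polynomial in the problem constants and independent of $\epsilon$. In general each iteration solves a bound-constrained cubic model globally. Subproblems of trust region type suffice if the objective is concave in each bounded variable and these variables have finite ranges, or if the bounds may be moved slightly.

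*Keywords:* Box constraints; Newton method; Quadratic convergence; Smoothed analysis

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad l\le x\le u, \tag{1.1}$$

where $l<u$, bounds may be infinite, and $f$ is smooth but not necessarily convex. The feasible set is denoted by $\mathscr F$.

Coleman and Li [8, Theorems 15 and 21] established three properties of their interior-reflective Newton method. Limit points are first-order points. Nondegenerate limit points satisfy second-order necessary conditions. If a nondegenerate limit point satisfies second-order sufficiency, the iterates converge to it quadratically. The last statement does not say that such a point will be found, nor when the quadratic rate begins.

Later work has taken two main directions. One weakens the local hypotheses, by dropping nondegeneracy [14, 15, 18] or by assuming an error bound [17]. The other counts the iterations needed to satisfy *necessary* conditions within a tolerance $\epsilon$ [6, 13, 21, 22, 25]. These counts grow like $\epsilon^{-3/2}$, which cannot be improved uniformly in the dimension [5]. Bounds of order $\log\log(1/\epsilon)$ are known when uniform nonsingularity near the minimizers is assumed, e.g., [12]. The hypotheses of [8] hold for almost every linear perturbation of $f$ [24], but this gives no iteration bound.

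Our purpose is to replace the conditional statement by a quantitative one, in the setting of smoothed analysis [23]. An arbitrary function is fixed, and independent $N(0,\sigma^2)$ errors are added to its linear coefficients. The result is the function $f$ to be minimized, and the method sees only $f$.

Our method has the three properties above for every value of the perturbation, without nondegeneracy. The new result (Theorem 7) is that, with probability at least $1-\delta$, it converges quadratically to a nondegenerate strict local minimizer *from iteration $N$ on*, where

$$N=O\left(\frac{n^{3/2}M^2\Gamma^4}{\delta^7\sigma^3\tau^3}+\frac{\tau\sqrt n}{\delta\sigma}\right). \tag{1.2}$$

Here $M,\Gamma,\tau$ are the constants in the assumption below. The constant in the quadratic rate is also polynomial. Nothing is assumed about the number or the conditioning of the stationary points. To our knowledge this is the first polynomial bound of this kind for general nonconvex functions, even without constraints.

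The result has a price. Our standing assumption is stronger than that of [8], and the method is different: it uses a regularized Newton step and a random walk on the linear term. Moreover, (1.2) counts evaluations of $f$ and its derivatives, as in [6]. The subproblem contains the bounds and is NP-hard in general. Section 7 gives two variants whose subproblems cost about as much as a full-space trust region subproblem.

Section 2 reviews optimality conditions and motivates the random walk. Section 3 treats the Newton step. Sections 4 and 5 analyze the walk, and Section 6 proves the main theorem. Inexpensive subproblems are the subject of Section 7, and Section 8 contains concluding remarks.

We write $g=\nabla f$ and $H=\nabla^2f$. Norms are Euclidean, and $B(x,r)$ is a closed ball. The letters $\xi,\xi',\xi_k,\zeta$ denote independent standard Gaussian vectors in $\mathbb R^n$. By Jensen's inequality,

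$$\mathbb E\,G(t\xi)\ \text{ is nondecreasing in } t\ge0 \text{ for every convex } G. \tag{1.3}$$

Fix an unperturbed function $f_0$ and a starting point $x_0\in\mathscr F$. For $a\in\mathbb R^n$ define

$$f_a(x)=f_0(x)+a^T(x-x_0),\qquad V(a)=f_0(x_0)-\inf_{\mathscr F}f_a .$$

The function $V$ is convex and nonnegative. The objective in (1.1) is $f=f_c$, where $c\sim N(0,\sigma^2I)$ and $\sigma>0$.

**Growth and smoothness assumption.** The function $f_0$ is twice continuously differentiable on an open set containing $\mathscr F$. Its Hessian is Lipschitz on $\mathscr F$ with constant $M>0$. For some $\tau\ge\sigma$ and $0<\Gamma<\infty$,

$$\mathbb E\,V(2\tau\xi)\le\Gamma. \tag{1.4}$$

The numbers $M,\sigma,\tau,\Gamma$ are available to the method.

If $\mathscr F$ has finite diameter $R$, then (1.4) holds with $\Gamma=V(0)+2\tau R\sqrt n$. If instead $f_0(x)\ge f_0(x_0)-C+\frac\mu2\|x-x_0\|^2$ with $\mu>0$, it holds with $\Gamma=C+2n\tau^2/\mu$.

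Condition (1.4) makes the convex function $V$ finite everywhere. Thus $f_{a\pm e_i}$ is bounded below for every coordinate vector $e_i$, and so every $f_a$ has compact level sets in $\mathscr F$.

## 2. Motivation of the random walk

A feasible point $x$ is a *first-order point* if $g(x)^Td\ge0$ for all feasible directions $d$. It satisfies the *second-order necessary conditions* if, in addition, $d^TH(x)d\ge0$ for all feasible directions with $g(x)^Td=0$. This implies the condition used in [8], that the *reduced Hessian* is positive semidefinite. The reduced Hessian is the submatrix of $H(x)$ indexed by the free variables, those with $l_i<x_i<u_i$.

**Definition 1** [8]. A point $x$ is *nondegenerate* if $g_i(x)=0$ only for free variables.

A nondegenerate first-order point $x_*$ satisfies *second-order sufficiency* if its reduced Hessian is positive definite. It is standard [4] that $f$ then has *quadratic growth* at $x_*$: for some $\lambda>0$ and all feasible $y$ near $x_*$,

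$$f(y)\ge f(x_*)+\tfrac\lambda2\|y-x_*\|^2. \tag{2.1}$$

The following fact is well known; see [24].

**Lemma 1.** *For almost every $c$, every first-order point of $f_c$ is nondegenerate and has a nonsingular reduced Hessian.*

**Proof.** Fix one of the finitely many faces of $\mathscr F$, with free index set $I$. By Sard's theorem, almost every $c_I$ is a regular value of the $C^1$ map $x_I\mapsto-\nabla_If_0(x)$ on the relative interior of the face. For such $c_I$, the solutions of $\nabla_If_c=0$ have nonsingular reduced Hessians, so they form a countable set. For $i\notin I$, only countably many values of $c_i$ make $g_i$ vanish at one of these solutions. Fubini's theorem completes the proof. □

It is not obvious how to make Lemma 1 quantitative. The *global* minimizer of a perturbed problem is typically well isolated; see [2] for discrete problems. But there may be exponentially many *local* minimizers, and the one that a descent method approaches depends on $c$. A union bound over all of them is too weak.

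We therefore let the linear term move by small independent increments while the method runs. An increment has nearly zero mean, so on average it hardly changes the objective value at the current point. At a poorly isolated minimizer, however, it allows an unusually large decrease on the next step. The total available decrease is limited, so most iterates must be close to well isolated minimizers.

The walk must end at the given objective. We arrange this by drawing it in advance and subtracting its endpoint. This makes the increments dependent on the past, but the randomness already present in $c$ masks the dependence.

## 3. The regularized Newton step

For $x\in\mathscr F$ we use the cubic model of Nesterov and Polyak [20],

$$m_x(y)=f(x)+g(x)^T(y-x)+\tfrac12(y-x)^TH(x)(y-x)+\tfrac M3\|y-x\|^3 .$$

A *Newton step of radius $\Delta$* moves from $x$ to a global solution $x^+$ of

$$\min\{m_x(y):\ y\in\mathscr F,\ \|y-x\|\le\Delta\}. \tag{3.1}$$

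The arguments of this section are standard; compare [6, 20] and [4, Proposition 4.32]. They apply to every $f_a$.

Let $E(y)=m_x(y)-f(y)$. Taylor's theorem gives, for $y\in\mathscr F$,

$$\tfrac M6\|y-x\|^3\le E(y)\le\tfrac M2\|y-x\|^3,\qquad \|\nabla E(y)\|\le\tfrac{3M}2\|y-x\|^2. \tag{3.2}$$

For every $y$ feasible in (3.1) we have $m_x(x^+)\le m_x(y)$, and hence

$$f(x^+)-f(y)\le E(y)-E(x^+)\le\tfrac M2\|y-x\|^3-\tfrac M6\|x^+-x\|^3. \tag{3.3}$$

**Lemma 2.** *Let $x_*\in\mathscr F$, $e=\|x-x_*\|$ and $e^+=\|x^+-x_*\|$. Suppose that (2.1) holds at $y=x^+$ and that $e\le\min(\Delta,\lambda/(4M))$. Then*

$$e^+\le\min\left(\tfrac12e,\ \tfrac{7M}{\lambda}e^2\right).$$

**Proof.** By (2.1) and (3.3),

$$\tfrac\lambda2(e^+)^2\le E(x_*)-E(x^+)\le\tfrac M2e^3\le\tfrac\lambda8e^2 .$$

Thus $e^+\le e/2$, and the segment from $x_*$ to $x^+$ lies within $3e/2$ of $x$. The gradient bound in (3.2) now gives $E(x_*)-E(x^+)\le\frac{27M}{8}e^2e^+$. Hence $e^+\le\frac{27M}{4\lambda}e^2$. □

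**Theorem 3.** *Let $\{x_k\}$ be generated by Newton steps of fixed radius $\Delta>0$. Every limit point satisfies the first- and second-order necessary conditions. If $f$ has quadratic growth at a limit point, the whole sequence converges to that point quadratically.*

**Proof.** Taking $y=x$ in (3.3) gives

$$f(x_{k+1})\le f(x_k)-\tfrac M6\|x_{k+1}-x_k\|^3.$$

The level sets are compact, so the sequence is bounded and the steps tend to zero. If $x_*$ is a limit point, then $f(x_k)\downarrow f(x_*)$. Passing to the limit in (3.3) yields

$$f(x_*)\le f(y)+\tfrac M2\|y-x_*\|^3\qquad(y\in\mathscr F,\ \|y-x_*\|<\Delta).$$

The necessary conditions follow by taking $y=x_*+td$ and letting $t\downarrow0$.

Now suppose that (2.1) holds on $\mathscr F\cap B(x_*,2\varepsilon)$. Choose $k$ so that $\|x_k-x_*\|\le\min(\varepsilon,\Delta,\lambda/(4M))$ and all steps from iteration $k$ on have length at most $\varepsilon$. By induction, Lemma 2 applies to all these steps. □

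## 4. A random walk on the linear term

Fix $\delta\in(0,\frac12]$ and set

$$\beta=\frac{\delta\sigma}{\sqrt n},\qquad \lambda=\frac{\delta\beta\tau}{630\,\Gamma}. \tag{4.1}$$

From now on $\lambda$ has this value. Choose a radius $0<r\le\beta/(3\lambda)$, and set

$$h=\lambda r,\qquad \rho=\sqrt{1-8h^2/\beta^2},\qquad N=\lceil\beta\tau/h^2\rceil. \tag{4.2}$$

The analysis uses only one property of the step, which we isolate.

**Definition 2.** Let $X\subseteq\mathscr F$ be closed, with $x_0\in X$. A *step rule* assigns to each $x\in X$ a compact set $Y(x)\subseteq X$ containing $x$, with diameter bounded uniformly in $x$. To each pair $(x,a)$ it assigns a point $S(x,a)\in Y(x)$ such that

$$f_a(S(x,a))\le f_a(y)+h\|y-x\|\qquad\text{for all }y\in Y(x). \tag{4.3}$$

Its *decrease* is $\gamma(x,a)=f_a(x)-f_a(S(x,a))\ge0$.

Note that $Y(x)$ does not depend on $a$. Rules are taken to be measurable; in our examples it suffices to break ties lexicographically. A model algorithm is given in Fig. 1.

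---

**A model random walk algorithm**

1. Draw $T$ uniformly from $\{0,\dots,N-1\}$, and draw $\xi_0,\dots,\xi_N,\zeta$, all independently of each other and of $c$. Set
$$z_0=\beta\xi_0,\qquad z_{k+1}=\rho z_k+\sqrt8\,h\,\xi_{k+1},\qquad z_*=\rho z_T+h\zeta .$$
2. For $k=0,\dots,T-1$:
   - Let $a=c+z_{k+1}-z_*$ and $y=S(x_k,a)$.
   - Set $x_{k+1}=y$ if $f_a(y)\le f_a(x_0)$, and $x_{k+1}=x_0$ otherwise.
3. Return $x_T$.

*Fig. 1. The random walk.*

---

In step 2 we have $f_a(x)=f(x)+(z_{k+1}-z_*)^T(x-x_0)$. The rules we use access only this function, so the algorithm does not need to know $c$. Each $z_k$ has distribution $N(0,\beta^2I)$.

We first analyze an *idealized process*. Let $c'\sim N(0,\sigma^2I)$ be independent of everything drawn in step 1, and put $a_k=c'+z_k$. Perform step 2 with $a=a_{k+1}$, for all $k=0,\dots,N-1$. In this process $x_k$ depends only on $c',\xi_0,\dots,\xi_k$.

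**Lemma 4.** *The idealized process satisfies*

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\,\gamma(x_k,a_{k+1})\le\frac{9h^2\Gamma}{\beta\tau}.$$

**Proof.** Let $U_k=f_{a_k}(x_k)-f_0(x_0)$. Then $U_0=0$. The comparison with $x_0$ in step 2 and the definition of $V$ give

$$-V(a_k)\le U_k\le0.$$

Each component of $a_k$ has variance $\sigma^2+\beta^2\le4\tau^2$. Hence $\mathbb E\,V(a_k)\le\Gamma$, by (1.3) and (1.4). Also,

$$U_{k+1}\le U_k+(z_{k+1}-z_k)^T(x_k-x_0)-\gamma(x_k,a_{k+1}). \tag{4.4}$$

The vector $x_k$ is bounded and independent of $\xi_{k+1}$. Therefore

$$\mathbb E\,(z_{k+1}-z_k)^T(x_k-x_0)=(1-\rho)\,\mathbb E\left[-z_k^T(x_k-x_0)\right]. \tag{4.5}$$

Let $\tilde a_k=a_k+(\tau/\beta)z_k$. Since $U_k\le0$,

$$-\frac\tau\beta z_k^T(x_k-x_0)=f_{a_k}(x_k)-f_{\tilde a_k}(x_k)\le V(\tilde a_k).$$

The vector $\tilde a_k$ is centered Gaussian with covariance $(\sigma^2+(\beta+\tau)^2)I$. This is at most $4\tau^2I$ because $\beta\le\tau/2$, so $\mathbb E\,V(\tilde a_k)\le\Gamma$. Since $1-\rho\le1-\rho^2=8h^2/\beta^2$, the right side of (4.5) is at most $8h^2\Gamma/(\beta\tau)$.

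Taking expectations in (4.4) and summing gives

$$\sum_{k=0}^{N-1}\mathbb E\,\gamma(x_k,a_{k+1})\le\Gamma+N\,\frac{8h^2\Gamma}{\beta\tau}.$$

The result follows from $N\ge\beta\tau/h^2$. □

## 5. Small decrease and quadratic growth

We now show that a small expected decrease forces quadratic growth at a nearby minimizer. Write $K(x)=Y(x)\cap B(x,r)$.

**Definition 3.** A point $x\in X$ is *settled* for $f_a$ if both of the following hold.

(i) Every $y\in Y(x)$ with $f_a(y)\le f_a(x)$ satisfies $\|y-x\|<r/4$.

(ii) There is a point $x_*\in K(x)$ such that $f_a(y)\ge f_a(x_*)+\frac\lambda2\|y-x_*\|^2$ for all $y\in K(x)$.

For a settled point, $f_a(x_*)\le f_a(x)$ and therefore $\|x_*-x\|<r/4$.

The treatment of (ii) in the next proof is a Gaussian form of the contact set argument behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma; see [9, Appendix].

**Lemma 5.** *For fixed $x\in X$ and $a\in\mathbb R^n$,*

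$$\mathbb P\left(x\text{ is not settled for }f_{a+h\zeta}\right)\le\frac{35}{hr}\,\mathbb E\,\gamma(x,a+\sqrt8\,h\xi).$$

**Proof.** Define the nonnegative convex functions

$$G^\pm(b)=\max_{y\in Y(x)}\left\{f_{a+b}(x)-f_{a+b}(y)\pm h\|y-x\|\right\}.$$

By (4.3), $G^-(b)\le\gamma(x,a+b)$.

Fix $b$, and let $y$ attain $G^+(b)$. The event $-\xi'^T(y-x)\ge\|y-x\|$ has probability greater than $1/7$. On this event, $G^-(b+2h\xi')\ge G^+(b)$. Since $G^-\ge0$, it follows that $G^+(b)\le7\,\mathbb E\,G^-(b+2h\xi')$. Taking $b=2h\zeta$, we obtain

$$\bar G\stackrel{\rm def}{=}\mathbb E\,G^+(2h\zeta)\le7\,\mathbb E\,\gamma(x,a+\sqrt8\,h\xi). \tag{5.1}$$

If (i) fails for $f_{a+h\zeta}$, then $G^+(h\zeta)\ge hr/4$. By Markov's inequality and (1.3), this has probability at most $4\bar G/(hr)$. In view of (5.1), it remains to show that (ii) fails with probability at most $\bar G/(hr)$.

Let $Q$ be the set of vectors $q$ such that (ii) holds for $f_{a+q}$. It is closed, since $K(x)$ is compact. For $q\in Q$ the point $x_*$ is unique, and we put

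$$d(q)=x_*-x,\qquad P(q)=q+\lambda d(q).$$

On the compact set $K(x)-x$ define

$$\psi(d)=f_a(x+d)-f_a(x)-\tfrac\lambda2\|d\|^2.$$

Whenever $b=q+\lambda\bar d$, expanding the square gives

$$f_{a+q}(x+d)-f_{a+q}(x+\bar d)-\tfrac\lambda2\|d-\bar d\|^2=[\psi(d)+b^Td]-[\psi(\bar d)+b^T\bar d].$$

Thus $q\in Q$ and $d(q)=\bar d$ exactly when $\bar d$ minimizes $\psi(d)+b^Td$. A minimizer exists for every $b$, so $P$ maps $Q$ onto $\mathbb R^n$.

Let $b=P(q)$ and $b'=P(q')$. Adding the two minimality inequalities gives $(b-b')^T(d(q)-d(q'))\le0$. Hence

$$(b-b')^T(q-q')\ge\|b-b'\|^2,$$

and $P$ is Lipschitz with constant one. Such a map does not increase Lebesgue measure. Since $P$ is onto, $\operatorname{vol}P^{-1}(A)\ge\operatorname{vol}A$ for every Borel set $A$. Consequently, for every Borel function $w\ge0$,

$$\int_Qw(P(q))\,dq\ge\int_{\mathbb R^n}w(b)\,db. \tag{5.2}$$

We next compare Gaussian densities at $q\in Q$ and $b=P(q)$. Write $d=d(q)$. Minimality gives $\psi(d)+b^Td\le\psi(0)=0$. Using also $\lambda\|d\|\le h$, we find

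$$\begin{aligned}
\frac{\|q\|^2-\|b\|^2}{2\lambda}&=-b^Td+\tfrac\lambda2\|d\|^2\\
&\le-\psi(d)-2b^Td+\tfrac\lambda2\|d\|^2\\
&=f_{a+2b}(x)-f_{a+2b}(x+d)+\lambda\|d\|^2\le G^+(2b).
\end{aligned}$$

Let $\varphi$ be the density of $h\zeta$. Since $\lambda/h^2=1/(hr)$, we have shown that

$$\varphi(q)\ge\varphi(b)\exp\left(-\frac{G^+(2b)}{hr}\right).$$

Applying (5.2) to the right side yields

$$\mathbb P(h\zeta\in Q)\ge\mathbb E\exp\left(-\frac{G^+(2h\zeta)}{hr}\right)\ge1-\frac{\bar G}{hr}.\qquad\square$$

We can now return to the actual algorithm.

**Theorem 6.** *For any step rule, the point $x_T$ returned in Fig. 1 is settled for $f=f_c$ with probability at least $1-\delta$. The probability is over $c$ and the draws of the algorithm.*

**Proof.** First consider the idealized process. Condition on $c',\xi_0,\dots,\xi_k$, and apply Lemma 5 with $x=x_k$ and $a=c'+\rho z_k$. The vector $a+\sqrt8\,h\xi$ has the conditional distribution of $a_{k+1}$. Since $T$ is uniform and independent of the process, Lemma 4 gives

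$$\mathbb P\left(x_T\text{ is not settled for }f_{c'+z_*}\right)\le\frac{35}{hr}\cdot\frac{9h^2\Gamma}{\beta\tau}=\frac{315\lambda\Gamma}{\beta\tau}=\frac\delta2. \tag{5.3}$$

Let $\Xi$ denote all the draws in step 1. In the actual algorithm, put $c'=c-z_*$. The point $x_T$ and the final objective $f_c=f_{c'+z_*}$ are then the same functions of $(c',\Xi)$ as in the idealized process. Only the distribution differs: given $\Xi$, the vector $c'$ is now $N(-z_*,\sigma^2I)$ instead of $N(0,\sigma^2I)$.

These two Gaussian distributions are at total variation distance at most $\|z_*\|/(\sigma\sqrt{2\pi})$. Moreover,

$$\mathbb E\|z_*\|^2=n(\rho^2\beta^2+h^2)\le n\beta^2=\delta^2\sigma^2.$$

The two distributions of $(c',\Xi)$ are therefore at total variation distance at most $\delta/2$. Adding this to (5.3) proves the theorem. □

## 6. Second-order convergence in polynomially many iterations

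Combining the walk with the Newton step gives the method in Fig. 2.

---

**A random walk Newton algorithm** [Let $r=\min(\lambda/M,\ \beta/(3\lambda))$.]

1. Compute $x_T$ as in Fig. 1, with $X=\mathscr F$, $Y(x)=\mathscr F\cap B(x,r)$, and $S(x,a)$ the Newton step of radius $r$ for $f_a$.
2. For $k=T,T+1,\dots$, obtain $x_{k+1}$ from $x_k$ by a Newton step of radius $r/4$ for $f$.

*Fig. 2. The complete method.*

---

Each iteration uses one evaluation each of $f$, $g$ and $H$. Step 1 has $T<N$ iterations, where

$$N=\left\lceil\max\left(\frac{\beta\tau M^2}{\lambda^4},\ \frac{9\tau}{\beta}\right)\right\rceil.$$

Substituting (4.1) gives (1.2). We can now state the main theorem.

**Theorem 7.** *Suppose that the growth and smoothness assumption holds and that $0<\delta\le\frac12$. Let $\{x_k\}$ be generated as in Fig. 2, with the subproblems (3.1) solved globally. For every $c$ and every outcome of the draws:*

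*(a) Every limit point satisfies the first- and second-order necessary conditions.*

*(b) If $f$ has quadratic growth at a limit point, degenerate or not, the sequence converges to that point quadratically.*

*When $c\sim N(0,\sigma^2I)$:*

*(c) With probability one, the sequence converges quadratically to a nondegenerate point $x_*$ satisfying second-order sufficiency.*

*(d) With probability at least $1-\delta$, inequality (2.1) holds on $\mathscr F\cap B(x_*,3r/4)$ with*

$$\lambda=\frac{\delta^2\sigma\tau}{630\sqrt n\,\Gamma},$$

*and*

$$\|x_{k+1}-x_*\|\le\frac{7M}{\lambda}\|x_k-x_*\|^2\quad(k\ge T),\qquad
\|x_{T+2+j}-x_*\|\le r\,2^{-2^j}\quad(j\ge0). \tag{6.1}$$

*In particular, for $0<\epsilon\le r/2$, the iterates are within $\epsilon$ of $x_*$ after at most $N+2+\log_2\log_2(r/\epsilon)$ iterations, with $N$ as in (1.2).*

**Proof.** Parts (a) and (b) follow from Theorem 3.

The sequence is bounded, so it has a limit point. For almost every $c$, Lemma 1 and part (a) show that this point is nondegenerate and has a positive definite reduced Hessian. Part (c) now follows from (b).

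For (d), note that $y\in Y(x)$ implies

$$\tfrac M2\|y-x\|^3\le\tfrac{Mr^2}{2}\|y-x\|\le h\|y-x\|.$$

By (3.3), step 1 therefore uses a step rule. By Theorem 6, $x_T$ is settled for $f$ with probability at least $1-\delta$. Assume that it is, let $x_*$ be the point in Definition 3, and put $e_k=\|x_k-x_*\|$. Then $e_T<r/4$, and (2.1) holds on $\mathscr F\cap B(x_T,r)$. This set contains $\mathscr F\cap B(x_*,3r/4)$.

Suppose that $e_k\le r/4$ for some $k\ge T$. Then $e_{k+1}\le r/2$, so (2.1) holds at $x_{k+1}$. Since $r/4\le\lambda/(4M)$, Lemma 2 gives

$$e_{k+1}\le\min\left(\tfrac12e_k,\ \tfrac{7M}\lambda e_k^2\right).$$

By induction this holds for all $k\ge T$. In particular, $7e_{T+2}/r<\frac12$. Since $M/\lambda\le1/r$, we also have $7e_{k+1}/r\le(7e_k/r)^2$. These inequalities prove (6.1). □

## 7. Computing steps by trust region subproblems

Subproblem (3.1) includes the problem of deciding copositivity, which is NP-hard [19]. When no bounds interfere, however, it is easy. A solution is $x+s$, where

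$$(H+\nu I)s=-g,\qquad H+\nu I\succeq0,\qquad \nu\ge0,\qquad \|s\|=\min(\Delta,\nu/M). \tag{7.1}$$

Indeed, such an $s$ minimizes $g^Ts+\frac12s^T(H+\nu I)s$, and $\|s\|$ minimizes $\frac M3t^3-\frac\nu2t^2$ on $[0,\Delta]$. As in the usual trust region problem, (7.1) is solved by one eigenvalue decomposition and one monotone scalar equation, with an eigenvector added in the hard case. We give two variants that need only (7.1).

The first applies to arbitrary bounds and, like the method of [8], has strictly feasible iterates. It solves the problem for the given objective after a small change in the bounds.

Let $\eta>0$ satisfy $l_i+\eta\le(x_0)_i\le u_i-\eta$ for all $i$. Set

$$L=\frac{48\Gamma}{\delta\eta^3},\qquad
p(x)=\frac L6\sum_{i=1}^n\operatorname{dist}\left(x_i,[l_i+\eta,u_i-\eta]\right)^3,$$

$$r=\min\left(\frac{\lambda}{M+L},\ \frac{\beta}{3\lambda},\ \frac\eta4\right).$$

Apply Fig. 2 to $f+p$, with this $r$ and with $M+L$ in place of $M$. In step 1, take $Y(x)=B(x,r)$ if $x$ is at least $\eta/2$ from every bound, and $Y(x)=\{x\}$ otherwise. In step 2, stop if a trust region meets the boundary of $\mathscr F$. All iterates are then strictly feasible, and every subproblem is of type (7.1).

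**Theorem 8.** *Under the growth and smoothness assumption, with probability at least $1-2\delta$, this variant converges to a point $x_*$ at the rate (6.1), with $M+L$ in place of $M$. The point $x_*$ is nondegenerate and satisfies second-order sufficiency for*

$$\min f(x),\qquad l'\le x\le u',$$

*where each finite bound has been moved inward by less than $\eta$. Its reduced Hessian has smallest eigenvalue at least $\lambda$. The bound $N$ on $T$ is polynomial in $n,M,\Gamma,\tau,1/\sigma,1/\delta$ and $1/\eta$.*

**Proof.** The Hessian of $p$ is Lipschitz with constant $L$. Since $p\ge0$ and $p(x_0)=0$, the function $f_0+p$ satisfies (1.4) with the same $\Gamma$. As in Theorem 7, step 1 uses a step rule. Thus $x_T$ is settled for $f+p$ with probability at least $1-\delta$.

Let $a=c+z_T-z_*$. The comparison with $x_0$ gives $f_a(x_T)+p(x_T)\le f_0(x_0)$, so $p(x_T)\le V(a)$. The vector $a$ is centered Gaussian with covariance

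$$\left(\sigma^2+(1-\rho)^2\beta^2+h^2\right)I\preceq4\tau^2I.$$

Hence $\mathbb E\,p(x_T)\le\Gamma$. If $x_T$ is closer than $\eta/2$ to a bound, then $p(x_T)>L\eta^3/48=\Gamma/\delta$. This has probability at most $\delta$.

With probability at least $1-2\delta$, therefore, $x_T$ is settled and $Y(x_T)=B(x_T,r)$ lies in the interior of $\mathscr F$. The induction in Theorem 7 keeps all later trust regions inside this ball and proves the rate. The limit $x_*$ is an unconstrained local minimizer of $f+p$ with quadratic growth constant $\lambda$, so

$$g(x_*)=-\nabla p(x_*),\qquad H(x_*)+\nabla^2p(x_*)\succeq\lambda I.$$

If $(x_*)_i<l_i+\eta$, then $g_i(x_*)>0$, and we set $l_i'=(x_*)_i$. If $(x_*)_i>u_i-\eta$, then $g_i(x_*)<0$, and we set $u_i'=(x_*)_i$. All other bounds are unchanged. The remaining variables are free, and the first and second derivatives of $p$ with respect to them vanish. This proves the assertions about $x_*$. The bound on $N$ follows from (4.2). □

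The second variant keeps the bounds unchanged. Let $J$ be the set of variables that have a finite bound. Suppose that each of them has two finite bounds, and that $f_0$ is concave in each of them separately. This covers all unconstrained problems and all multilinear objectives on bounded boxes. Let

$$X=\{x\in\mathscr F:\ x_i\in\{l_i,u_i\}\text{ for }i\in J\},\qquad
r=\min\left(\frac\lambda M,\ \frac\beta{3\lambda},\ \min_{i\in J}(u_i-l_i)\right),$$

and assume $x_0\in X$. For $x\in X$ and $i\in J$, let $x^{(i)}$ be obtained by moving $x_i$ to its other bound.

In step 1, take a Newton step of radius $r$ in the unbounded variables from $x$ and from each $x^{(i)}$. Let $S(x,a)$ be the resulting point with the least value of $f_a$. Let $Y(x)$ be the union of these $|J|+1$ trust regions. In step 2, hold the variables in $J$ fixed.

**Theorem 9.** *Suppose that the growth and smoothness assumption and these concavity hypotheses hold. With probability at least $1-\delta$, this variant converges at the rate (6.1) to a nondegenerate point satisfying second-order sufficiency for (1.1). Step 1 has fewer than $\lceil\beta\tau/(\lambda r)^2\rceil$ iterations, each with at most $n+1$ subproblems of type (7.1).*

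**Proof.** Every $y\in Y(x)$ has the form $x+s$ or $x^{(i)}+s$, where $s_J=0$ and $\|s\|\le\min(r,\|y-x\|)$. By (3.3),

$$f_a(S(x,a))\le f_a(y)+\tfrac M2\|s\|^3\le f_a(y)+h\|y-x\|.$$

Theorem 6 therefore applies. Suppose that $x_T$ is settled. Since $\|x_*-x_T\|<r/4$, these two points agree on $J$. Restricted to the unbounded variables, $f$ has zero gradient at $x_*$ and Hessian at least $\lambda I$. The induction in Theorem 7, applied to this restriction, proves (6.1).

For $i\in J$, the point $x_*^{(i)}$ belongs to $Y(x_T)$ and is at least $r$ from $x_T$. By Definition 3(i), $f(x_*^{(i)})>f(x_T)\ge f(x_*)$. Concavity in $x_i$ now gives

$$g(x_*)^T(x_*^{(i)}-x_*)\ge f(x_*^{(i)})-f(x_*)>0.$$

Thus $g_i(x_*)$ is nonzero and has the sign required at a first-order point. □

Theorem 6 also applies to finite sets. We record one consequence, for locally maximal cuts. The smoothed bounds we know for ordinary local search are polynomial on complete graphs [1] and quasi-polynomial on arbitrary graphs [7, 11]. The following bound concerns the algorithm in Fig. 1, not ordinary local search.

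**Corollary 10.** *Consider any graph with $n$ edges. Let its edge weights be numbers in $[-1,1]$ plus independent $N(0,\sigma^2)$ errors, where $\sigma\le1$. With probability at least $1-\delta$, the algorithm in Fig. 1 finds, in $O(n^{5/2}/(\delta^3\sigma))$ steps, a cut that cannot be improved by moving one vertex.*

**Proof.** Let $X\subseteq\mathscr F=[0,1]^n$ be the set of edge incidence vectors of cuts, and let $f$ be minus the cut weight, up to a constant. Let $Y(x)$ consist of $x$ and the cuts obtained by moving one vertex, and let $S(x,a)$ minimize $f_a$ on $Y(x)$. We may take $\tau=1$, $\Gamma=3n$ and $r=1$, so that (4.2) gives the stated count. Distinct points of $X$ are at least one unit apart. By Definition 3(i), a settled point is therefore locally optimal. □

## 8. Concluding remarks

For a Gaussian perturbation of the linear term, and under our growth and smoothness assumption, the hypotheses needed for quadratic convergence in [8] become conclusions. With high probability the quadratic rate begins after polynomially many iterations. We have not tried to optimize the exponents or constants.

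Related ideas appear elsewhere. Randomized homotopies give polynomial average bounds for complex polynomial systems [3], and Lairez [16] exploits the randomness of the input in that setting. Random walks on a linear term are used in online learning [10]. What we believe to be new is the bound on the average decrease along a walk that ends at the given objective, and its conversion into quadratic growth.

One case remains open. For general $f$ with the original bounds, we have proved a polynomial bound on evaluations but not on arithmetic. Section 7 avoids the hard subproblems only by moving the bounds or by assuming concavity in the bounded variables. The obstacle is the possibility that many variables are close to their bounds while having nearly zero multipliers.
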